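\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[breaklinks,colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oP}{\overline{P}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\tr}{tr}

\title[Additive norms and generalized null space conditions]{Additive norms
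  and a short proof of the generalized null space conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a short proof of the theorem of Heuer, Matter, Pfetsch
and Theobald that characterizes uniform sparse recovery under side
constraints by two null space properties (NSPs). Their assumption on the
norm is equivalent to an additivity identity. Given this identity, uniform
recovery and the NSP of type~II are the same inequality, written in
different variables. Under the stronger form of the assumption, the two
NSPs coincide.
\end{abstract}

\maketitle

\section{Introduction}

A typical instance of the problems studied here is the reconstruction of a
positive semidefinite block-diagonal matrix $X^{(0)}$ with few nonzero
blocks from linear measurements $A(X^{(0)})$. If $X_1,\dots,X_k$ denote the
diagonal blocks of $X$, a natural convex program for this task is
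\[
  \min\,\Big\{\sum_{i=1}^k \norm{X_i}_* \,:\, A(X)=A(X^{(0)}),\;
  X\succeq 0\Big\}.
\]
One speaks of \emph{uniform recovery} if each $X^{(0)}$ with at most $s$
nonzero blocks is the only minimizer of its program.

For many programs of this kind, uniform recovery is equivalent to a null
space property (NSP) of $A$. For sparse vectors, see Gribonval and
Nielsen~\cite{GN} and the book of Foucart and Rauhut~\cite[Section~4.1]{FR}.
Nonnegative vectors are treated by Zhang~\cite{Zhang} and Khajehnejad et
al.~\cite{KDXH}, and block-sparse vectors by Stojnic et al.~\cite{SPH}.
Juditsky et al.~\cite{JKN} describe sparsity by an abstract family of
projectors. Heuer et al.~\cite{HMPT} add a constraint set to this
description. Their main result, \cite[Theorem~2.7]{HMPT}, consists of two
equivalences. Each pairs an assumption on the norm with an NSP, where one
of the two concerns \emph{all} decompositions of a vector and the other
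concerns \emph{some} decomposition.

The framework is taken further by Matter~\cite{Matter}; see also Ardah et
al.~\cite{Ardah}. We did not have access to the full texts of these two
works. Our point of comparison is the proof in~\cite{HMPT}, which is the
simplest earlier proof known to us.

\smallskip
\noindent
\textbf{Main contributions.}
1. We prove both parts of \cite[Theorem~2.7]{HMPT} under the original
hypotheses, see Theorem~\ref{thm:main}. One identity and one change of
variables replace the separate arguments for necessity and sufficiency,
and the quantifiers of the assumptions no longer have to be matched with
those of the NSPs. No external result is used.

2. As a by-product, both assumptions on the norm are equivalent to plain
additivity conditions, see Proposition~\ref{prop:additive}. For
block-diagonal systems, they can therefore be checked by inspection.

\smallskip
Section~\ref{sec:general} contains the setting, the theorem and its proof.
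Section~\ref{sec:block} returns to block-diagonal matrices, and
Section~\ref{sec:conclusion} lists two questions.

\smallskip
\noindent
\textbf{Notation.}
We write $\cN(A)$ for the kernel of a linear map $A$ and
$[k]\define\{1,\dots,k\}$. Sums, differences and linear images of sets are
taken elementwise. For a symmetric matrix $X$, the nuclear norm
$\norm{X}_*$ is the sum of the absolute values of its eigenvalues, and
$X\succeq 0$ means that $X$ is positive semidefinite.

\section{Sparsity structures with side constraints}
\label{sec:general}

\subsection{The framework and the recovery theorem}

The following setting is that of~\cite[Section~2.1]{HMPT}. We are given
finite-dimensional Euclidean spaces $\cX$ and $\cE$, linear maps
$A\colon\cX\to\R^m$ and $B\colon\cX\to\cE$, a norm $\norm{\cdot}$ on $\cE$,
and a set $\cC\subseteq\cX$ containing $0$. Put $\cD\define B\cC$. Further,
$\cP$ is a family of linear maps on $\cE$, and each $P\in\cP$ comes with a
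weight $\nu(P)\ge 0$ and a second linear map $\oP$ on $\cE$. Let
$\cP_s\define\{P\in\cP : \nu(P)\le s\}$, and call $x\in\cX$
\emph{$s$-sparse} if $PBx=Bx$ for some $P\in\cP_s$.

\emph{Uniform recovery of order $s$} means that each $s$-sparse $x\in\cC$
is the only optimal solution of
\[
  \min\,\{\norm{Bz} \,:\, Az=Ax,\; z\in\cC\}.
\]
By a \emph{decomposition} of $v\in\cX$ we mean a representation
$v=v^{(1)}-v^{(2)}$ with $v^{(1)},v^{(2)}\in\cC$. The assumptions
of~\cite{HMPT}, each required for all $P\in\cP$, are these.

\begin{itemize}
\item[(A1)] $P^2=P$ and $P\cD\subseteq\cD$. Also, $B$ is injective and
  $\cC+\cC\subseteq\cC$.
\item[(A2)] $\oP P=0$ and $\oP\cD\subseteq\cD$.
\item[(A3)] $P+\oP$ is the identity on $\cE$.
\item[(A4a)] If $x,z\in\cC$ and $PBx=Bx$, then \emph{every} decomposition
  of $v\define x-z$ satisfies
  \begin{equation}\label{eq:A4}
    \norm{Bx}\le\norm{Bz}+\norm{PBv^{(1)}}-\norm{PBv^{(2)}}-\norm{\oP Bv}.
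  \end{equation}
\item[(A4b)] If $x,z\in\cC$ and $PBx=Bx$, then \emph{some} decomposition
  of $v\define x-z$ satisfies~\eqref{eq:A4}.
\end{itemize}

Since $v=x-z$ is itself a decomposition, (A4a) implies (A4b).

\begin{definition}
  The map $A$ has the \emph{NSP of type~I} (respectively, \emph{type~II})
  of order~$s$ for $\cC$ if the following holds. Whenever $P\in\cP_s$ and
  $v\in\cN(A)\cap(\cC-\cC)$ satisfy $Bv\ne 0$ and $-\oP Bv\in\cD$,
  \emph{some} (respectively, \emph{every}) decomposition of $v$ satisfies
  \begin{equation}\label{eq:NSP}
    \norm{PBv^{(1)}}-\norm{PBv^{(2)}}<\norm{\oP Bv}.
  \end{equation}
\end{definition}

Since each $v\in\cC-\cC$ has a decomposition, type~II implies type~I.

\begin{theorem}[{Heuer et al.~\cite[Theorem~2.7]{HMPT}}]\label{thm:main}
  Assume \textup{(A1)--(A3)}, and let $s\ge 1$.
  \begin{enumerate}
  \item Under \textup{(A4a)}, uniform recovery of order $s$ holds if and
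    only if $A$ has the NSP of type~I of order $s$ for $\cC$.
  \item Under \textup{(A4b)}, uniform recovery of order $s$ holds if and
    only if $A$ has the NSP of type~II of order $s$ for $\cC$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  As $B$ is injective, we view $\cX$ as a subspace of $\cE$ and omit $B$,
  so $\cD=\cC$. Recovery and the NSPs each impose one condition per
  $P\in\cP_s$, so we fix $P$. By (A1)--(A3), $P$ and $\oP$ are
  complementary projectors that map $\cC$ into itself, and
  $\cC=P\cC+\oP\cC$. Let $p,q$ range over $P\cC$ and $r$ over $\oP\cC$.

  In both parts (A4b) holds; apply it to $x=q$ and $z=q+r$. Here $v=-r$
  and $Pv=0$, so $\norm{Pv^{(1)}}$ and $\norm{Pv^{(2)}}$ cancel, whatever
  the decomposition. This leaves $\norm{q}\le\norm{q+r}-\norm{r}$, and the
  triangle inequality gives
  \begin{equation}\label{eq:add}
    \norm{q+r}=\norm{q}+\norm{r}.
  \end{equation}
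  Recovery asks that each signal $p$ have smaller norm than every other
  point $q+r$ of $\cC$ with the same measurements. By~\eqref{eq:add}, it
  reads
  \begin{equation}\label{eq:triple}
    \norm{p}<\norm{q}+\norm{r}
    \qquad\text{whenever}\qquad p-q-r\in\cN(A)\setminus\{0\}.
  \end{equation}
  This is also the NSP of type~II. Indeed, a decomposition
  $v=v^{(1)}-v^{(2)}$ with $-\oP v\in\cC$ yields the triple
  $(p,q,r)=(Pv^{(1)},Pv^{(2)},-\oP v)$, for which $r=\oP r\in\oP\cC$,
  $v=p-q-r$, and~\eqref{eq:NSP} is $\norm{p}<\norm{q}+\norm{r}$. Every
  triple occurs, namely for $v^{(1)}=p$ and $v^{(2)}=q+r$. This
  proves~(2).

  For (1), take two decompositions $v=v^{(1)}-v^{(2)}=w^{(1)}-w^{(2)}$.
  Apply (A4a) to $x=Pv^{(1)}$, $z=Pv^{(2)}$ and the decomposition
  $x-z=Pw^{(1)}-Pw^{(2)}$. Since $\oP P=0$, we get
  \begin{equation}\label{eq:indep}
    \norm{Pv^{(1)}}-\norm{Pv^{(2)}}\le\norm{Pw^{(1)}}-\norm{Pw^{(2)}}.
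  \end{equation}
  So if one decomposition satisfies~\eqref{eq:NSP}, all do. Hence the two
  types coincide, and (1) follows from (2).
\end{proof}

\begin{remark}
  Up to a sign, the triple $(p,q,r)$ already appears in the necessity
  argument of~\cite{HMPT}, which extends the classical comparison of the
  two parts of a null space vector~\cite[Theorem~4.4]{FR}. There it is used
  in one direction only. Sufficiency is a separate argument, carried out
  once for each type, that plays the quantifier in (A4a) or (A4b) against
  the opposite quantifier in the NSP. The new step here is the cancellation
  leading to~\eqref{eq:add}. It makes the substitution reversible, so both
  sufficiency arguments become unnecessary. Omitting $B$ is merely a saving
  in notation.
\end{remark}

\subsection{The assumptions on the norm}

The rest of the article is not needed for Theorem~\ref{thm:main}. We first
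record that the proof has used the entire content of (A4a) and (A4b).

\begin{proposition}\label{prop:additive}
  Assume \textup{(A1)--(A3)}.
  \begin{enumerate}
  \item \textup{(A4b)} holds if and only if
    $\norm{y}=\norm{Py}+\norm{\oP y}$ for all $P\in\cP$ and $y\in\cD$.
  \item \textup{(A4a)} holds if and only if, in addition,
    $\norm{p+q}=\norm{p}+\norm{q}$ for all $P\in\cP$ and $p,q\in P\cD$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  We again omit $B$. The derivations of~\eqref{eq:add}
  and~\eqref{eq:indep} are valid for all $P\in\cP$, and~\eqref{eq:indep} is
  an equality by symmetry. Thus (A4b) implies the first identity. Under
  (A4a), the decompositions $p=p-0=(p+q)-q$ give the second.

  Conversely, let $x,z\in\cC$ with $Px=x$. For $v^{(1)}=x$ and $v^{(2)}=z$,
  the right-hand side of~\eqref{eq:A4} is
  $\norm{z}+\norm{x}-\norm{Pz}-\norm{\oP z}$, which equals $\norm{x}$ by
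  the first identity. Any other decomposition satisfies
  $Pv^{(1)}+Pz=x+Pv^{(2)}$, so under the second identity it gives the same
  right-hand side.
\end{proof}

\begin{remark}
  The first identity is a version, restricted to $\cD$, of the
  decomposability of Negahban et al.~\cite{NRWY}. Assumption~A.3
  of~\cite{JKN} is the dual form of $\norm{Py}+\norm{\oP y}\le\norm{y}$;
  see also Roulet et al.~\cite{RBA}. That the assumptions of~\cite{JKN}
  imply (A4b) for $\cC=\cX$ is noted in~\cite[Remark~2.8]{HMPT}. The proof
  of Theorem~\ref{thm:main} rests on the implication in the other
  direction.
\end{remark}

\section{Block-diagonal systems}
\label{sec:block}

Let $\cX=\cE$ be the space of symmetric block-diagonal matrices with $k$
blocks of prescribed sizes, let $B$ be the identity, and put
$\norm{X}\define\sum_{i=1}^k\norm{X_i}_*$. For $S\subseteq[k]$, let $P_S$
set the blocks outside $S$ to zero, with $\nu(P_S)=|S|$ and
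$\overline{P_S}=P_{[k]\setminus S}$. We obtain
\cite[Theorems~3.4 and~3.6]{HMPT}, read on the space of block-diagonal
matrices. (On the space of all symmetric matrices, the map that extracts
the blocks is not injective for $k\ge2$.)

\begin{corollary}
  Let $A\colon\cE\to\R^m$ be linear and $s\ge 1$.
  \begin{enumerate}
  \item For $\cC=\{X\in\cE : X\succeq0\}$, uniform recovery of order $s$
    holds if and only if
    \[
      -V_i\succeq 0\ \text{ for all } i\notin S
      \quad\implies\quad
      \sum_{i\in S}\tr(V_i)<\sum_{i\notin S}\norm{V_i}_*
    \]
    for all $V\in\cN(A)\setminus\{0\}$ and $S\subseteq[k]$ with $|S|\le s$.
  \item For $\cC=\cE$, it holds if and only if
    $\sum_{i\in S}\norm{V_i}_*<\sum_{i\notin S}\norm{V_i}_*$ for all such
    $V$ and~$S$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  In both cases (A1)--(A3) hold and $\cC-\cC=\cE$. The norm is a sum over
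  the blocks, so (A4b) holds by Proposition~\ref{prop:additive}. In~(1),
  the norm agrees with the trace on $\cC$. Hence (A4a) holds too, and the
  left-hand side of~\eqref{eq:NSP} equals $\tr(P_SV)$. In~(2), the largest
  value of this left-hand side is $\norm{P_SV}$, attained at $V^{(2)}=0$.
  Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and further questions}
\label{sec:conclusion}

In the framework of~\cite{HMPT}, the constraint set splits as
$P\cC+\oP\cC$ and the norm is additive across this splitting. Uniform
recovery and the NSP of type~II are then two ways of
writing~\eqref{eq:triple}, and under (A4a) the NSP of type~I is a third.

Two questions remain. First, Heuer et al.\ ask what happens for
semidefinite blocks when the nuclear norm on each block is replaced by
another norm. By Proposition~\ref{prop:additive}, (A4b) holds for every
such choice, so the NSP of type~II still characterizes uniform recovery.
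It would be useful to have an explicit form of this condition that does not
mention decompositions.

Second, the hypothesis (A3) excludes the projectors proposed for low-rank
matrices in~\cite[Example~2.3]{HMPT}. If $P$ keeps the entry $(1,1)$ of a
$2\times2$ matrix and $\oP$ keeps the entry $(2,2)$, then $P+\oP$ loses the
off-diagonal entries. One may ask for a variant of~\eqref{eq:triple} that
covers this case as well.

\end{document}
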